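# Encoding Trees versus Vector Encodings: How Much Structural Entropy Can Be Decoded in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li interprets the structural entropy of a graph as information that no lossless encoding can decode, although it is defined by a minimum over trees only. We test this interpretation against encodings by vectors. An injective map of the vertices into a metric space $X$ is scored by the formula of structural entropy, with balls in place of modules. Let $\Gamma(X,n)$ be the largest number of bits by which such a map beats the best encoding tree on a weighted graph with at most $n$ vertices. For every normed space of dimension $d\ge2$ and all $n$ above an absolute constant, we prove that
$$\Gamma(X,n)=\Theta\big(\min\{\log n,\ d\log d+\log\log n\}\big).$$
We also find the leading constant of each term of the sum. If $d\to\infty$, $n\ge d^d$ and $\log\log n=o(d\log d)$, then $\Gamma(X,n)$ is determined asymptotically by the volume ratio of the unit ball. It is $(\frac12+o(1))\,d\log d$ for Euclidean space and $(1+o(1))\,d\log d$ for $\ell_1^d$. If $d\ge2$ is fixed, then $\Gamma(X,n)=(\frac12+o(1))\log\log n$ for every norm. In six-dimensional hyperbolic space, by contrast, the gain is $\Theta(\log n)$. All our examples are explicit connected simple graphs.

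## 1 Introduction

Shannon [15] measured the uncertainty of a probability distribution by
$$H(p_1,\dots,p_n)=-\sum_{i=1}^np_i\log p_i .$$
(All logarithms have base 2.) This quantity comes with a converse theorem: no uniquely decodable code has a smaller expected length.

Li and Pan [11] proposed a measure of uncertainty for graphs. They encode the vertices by a tree, and measure the uncertainty of one step of the random walk when the codeword of its start is known. The minimum over all trees is the *structural entropy* $\mathcal H(G)$. Li [10] built a model of learning on the *decoding information* $\mathcal D(G)=\mathcal H^1(G)-\mathcal H(G)$, where $\mathcal H^1(G)$ is the entropy of the stationary distribution. He proved that $\mathcal H(G)\ge\Phi(G)(\mathcal H^1(G)-1)$, where $\Phi(G)$ is the conductance. He reads $\mathcal H(G)$ as a limit for every lossless encoding, and prefers trees to the classical encodings of graphs by vectors. He also remarks that the choice of trees has no mathematical proof behind it [10, Section 4].

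Later work has kept the minimum over trees. Pan, Zheng and Fan [14] studied it as a cost function for hierarchical clustering. Zeng et al. [17] used hyperbolic embeddings to search for good trees. Embeddings themselves have been compared by distortion and by precision of retrieval; see De Sa et al. [5].

Two geometric results are closest to our question. Miller, Teng, Thurston and Vavasis [12] proved that Euclidean $k$-nearest-neighbour graphs in fixed dimension have separators of size $O(k^{1/d}n^{1-1/d})$. This yields good trees when the graph is unweighted and all edges respect a single value of $k$. Charikar et al. [3] and Naor [13] studied random partitions of normed spaces into sets of small diameter, and Naor related their quality to volume ratios. Structural entropy depends on the mass of a module, which its diameter does not control.

In the present paper, we determine how much more a vector encoding can decode than the best tree. The bounds hold for every norm, all edge weights and every placement of the vertices. We know of no earlier comparison of this kind.

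The paper is organized as follows. Section 2 poses the question, and Section 3 summarizes the answers. Section 4 gives the definitions. Section 5 turns a vector encoding into a tree. Section 6 proves the lower bounds on entropy, and Section 7 constructs the matching graphs. Sections 8 and 9 discuss limitations and conclusions.

## 2 The Challenge of Comparing Trees with Vectors

Suppose that the random walk steps from $x$ to $y$. An encoding tree surrounds $x$ by a chain of modules. Structural entropy charges for locating $y$ in the first module of the chain that contains it.

A vector encoding also surrounds $x$ by a chain of sets, namely the balls centred at $x$. So the same charge makes sense. The difference is that balls around different vertices may overlap without being nested.

Unlimited overlap makes the problem trivial. On a bounded-degree expander the shortest-path metric leaves $O(1)$ bits, while Li's bound gives $\mathcal H(G)=\Omega(\log n)$. The real question is how many bits can be gained in a given space.

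## 3 Overview of the Results

Let $X$ be a $d$-dimensional normed space. Let $\nu$ be the volume of the smallest ellipsoid containing its unit ball, divided by the volume of that ball. Put
$$\Lambda(X)=\tfrac12d\log d+\log\nu .$$
We prove the following bounds on the largest gain $\Gamma(X,n)$.

1. **Every norm.** $\Gamma(X,n)\le\Lambda(X)+\log\log n+O(d)$ (Theorem 6.1).

2. **The term $\Lambda(X)$ is asymptotically sharp.** If $d\ge3$ and $n\ge d^d$, then $\Gamma(X,n)\ge\Lambda(X)-d\log\log d-O(d)$ (Theorem 7.1). For Euclidean space, $\Gamma=\frac12d\log d\pm O(d)$ whenever $d\ge9$ and $d^{d/2}\le n\le2^{2^d}$ (Theorems 6.1 and 7.2).

3. **Fixed dimension.** For fixed $d\ge2$, $\Gamma(X,n)=(\frac12+o(1))\log\log n$ (Theorems 6.2 and 7.3). For $d=1$ the gain is $O(1)$ (Proposition 4.1).

4. **Hyperbolic space.** $\Gamma(\mathbb H^6,n)\ge\frac1{18}\log n-O(1)$ (Theorem 7.4).

Implied constants are absolute, except that those in $O_d(\cdot)$ may depend on $d$.

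## 4 Structural Entropy Given by Trees and by Vectors

A graph $G=(V,E)$ is finite and undirected, with positive edge weights, no loops and no isolated vertices. The *mass* of $S\subseteq V$ is $\mu(S)=\mathrm{vol}(S)/\mathrm{vol}(G)$, where vol is the sum of weighted degrees.

Unless stated otherwise, $\Pr$ and $\mathbb E$ refer to one step $(x,y)$ of the stationary random walk. Its distribution is symmetric, and both of its marginals equal $\mu$. Thus $\mathcal H^1(G)=\mathbb E\log(1/\mu(y))\le\log|V|$.

### 4.1 Encoding trees

**Definition 4.1.** (Structural entropy [10, 11]) An *encoding tree* $T$ is a rooted tree with leaf set $V$ in which every inner node has at least two children. The *module* $T_\alpha$ is the set of leaves below the node $\alpha$. Let $g_\alpha$ be the weight of the edges leaving $T_\alpha$, and let $\alpha^-$ be the parent of $\alpha$. Put
$$\mathcal H^T(G)=\sum_{\alpha\ne\text{root}}\frac{g_\alpha}{\mathrm{vol}(G)}\log\frac{\mu(T_{\alpha^-})}{\mu(T_\alpha)},\qquad \mathcal D^T(G)=\mathcal H^1(G)-\mathcal H^T(G).$$
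Then $\mathcal H(G)=\min_T\mathcal H^T(G)$ and $\mathcal D(G)=\max_T\mathcal D^T(G)$.

We often specify a tree by its modules. These may be any laminar family of nonempty sets that contains $V$ and the singletons.

Write $T_{xy}$ for the smallest module containing $x$ and $y$. The step enters $T_\alpha$ with probability $g_\alpha/\mathrm{vol}(G)$, and the terms of the modules it enters telescope. As in [10, Lemma 4.3] and [14], this gives
$$\mathcal H^T(G)=\mathbb E\log\frac{\mu(T_{xy})}{\mu(y)},\qquad \mathcal D^T(G)=\mathbb E\log\frac1{\mu(T_{xy})}.\tag{1}$$

### 4.2 Vector encodings

**Definition 4.2.** (Entropy given by a metric encoding) An *encoding of $G$ in a metric space $X$* is an injective map $f:V\to X$. Put
$$B(x,y)=\{z\in V:\ \mathrm{dist}(f(x),f(z))\le\mathrm{dist}(f(x),f(y))\},\qquad b(x,y)=\mu(B(x,y)),$$
and
$$\mathcal H^f(G)=\mathbb E\log\frac{b(x,y)}{\mu(y)},\qquad \mathcal D^f(G)=\mathbb E\log\frac1{b(x,y)}.$$

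This extends (1). Indeed, the ultrametric in which distinct $x,y$ have distance $\mu(T_{xy})$ gives $B(x,y)=T_{xy}$. For a regular graph, $\mathcal H^f(G)$ is the mean logarithm of the rank of $y$ among the vertices sorted by distance from $x$.

**Definition 4.3.** (Gain of a space) $\Gamma(X,n)$ is the supremum of
$$\mathcal D^f(G)-\mathcal D(G)=\mathcal H(G)-\mathcal H^f(G)$$
over all graphs $G$ with at most $n$ vertices and all encodings $f$ of $G$ in $X$.

Clearly $\Gamma(X,n)\le\log n$. The next elementary observation shows that trees correspond to dimension one. For regular graphs, the one-dimensional problem is essentially the minimum logarithmic arrangement of Chierichetti et al. [4].

**Proposition 4.1.** (Trees and the line)

1. For every encoding tree $T$ there is an encoding $f$ in $\mathbb R$ with $\mathcal H^f(G)\le\mathcal H^T(G)$.
2. $\Gamma(\mathbb R,n)=O(1)$.

*Proof.* For (1), number the children of each node $0,1,\dots$, and send the leaf with codeword $a_1a_2\cdots$ to $\sum_ia_i\eta^i$. For small $\eta>0$, codewords that first differ in position $i$ are sent to points at distance between $\eta^i/2$ and $2|V|\eta^i$. Hence $B(x,y)\subseteq T_{xy}$.

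For (2), give the vertices consecutive intervals of lengths $\mu(v)$, in the order of $f$. Let $c_v$ be the midpoints. Then $|c_x-c_y|\le b(x,y)$. Shift the dyadic intervals of length at most 1 by a uniform element of $[0,1)$, and let $T$ group the midpoints by these intervals.

An interval of length $\ell$ with at least two midpoints gives a module of mass at most $2\ell$. So for a fixed pair and a power of two $\ell$, the event $\mu(T_{xy})>2\ell$ has probability at most $b(x,y)/\ell$ over the shift. Hence $\log(\mu(T_{xy})/b(x,y))$ has mean at most an absolute constant. Average over the step and choose the best shift. ∎

### 4.3 The volume ratio of a norm

Let $X=(\mathbb R^d,\|\cdot\|)$ have unit ball $K$. We choose coordinates in which the ellipsoid of least volume containing $K$ is the Euclidean unit ball $\mathbb B$. Then $\nu=\mathrm{Leb}(\mathbb B)/\mathrm{Leb}(K)$. We write $|\cdot|$ for the Euclidean norm and diam for the Euclidean diameter.

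**Fact 4.1.** (John [9]) There are $v_i\in K$ with $|v_i|=1$, and $c_i>0$, such that $\sum_ic_iv_iv_i^{\mathsf T}$ is the identity. Moreover, $|v|\le\|v\|\le\sqrt d\,|v|$ for all $v$.

In particular, $\frac12d\log d\le\Lambda(X)\le d\log d$. In the usual coordinates of $\ell_p^d$, the least ellipsoid is a ball of radius $\max\{1,d^{1/2-1/p}\}$, and $\mathrm{Leb}(K)^{1/d}=\Theta(d^{-1/p})$. Hence
$$\Lambda(\ell_p^d)=\max\{\tfrac12,\tfrac1p\}\,d\log d+O(d).$$

## 5 Rebalancing Principle: From Vector Encodings to Encoding Trees

In Sections 5 and 6 we fix an encoding in a $d$-dimensional normed space $X$ and identify the vertices with their images. We put
$$b^-=\min\{b(x,y),b(y,x)\},\qquad b^+=\max\{b(x,y),b(y,x)\}.$$

We start from a tree $Q$ whose modules have small diameters. Such a tree can have large entropy, because a small region can be very heavy. We therefore rebuild it according to mass. The rebuilding is cheap because geometry limits the weight of the edges that pass through any one node of $Q$.

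### 5.1 Rebalancing a tree

The sets $Z_s$ below are the critical vertices used in parallel tree contraction by Gazit, Miller and Teng [8].

**Lemma 5.1.** (Rebalancing lemma) For every encoding tree $Q$ there are an encoding tree $T$ and, for each $s\in\{2^i:i\in\mathbb Z\}$, a set $Z_s$ of at most $2/s$ nodes of $Q$, such that for all $x\ne y$:

1. if the path from $x$ to $y$ in $Q$ avoids $Z_s$, then $\mu(T_{xy})<s$;
2. $\mu(T_{xy})\le2\mu(Q_{xy})$.

*Proof.* Let $m(\alpha)=\mu(Q_\alpha)$. Let $m^*(\alpha)$ be the largest mass of a child of $\alpha$, and $0$ for a leaf. Put $\alpha$ in $Z_s$ if the interval $(m^*(\alpha),m(\alpha)]$ contains a multiple of $s$. Then $Z_{2s}\subseteq Z_s$, and all nodes of $Z_s$ have mass at least $s$.

Let $a(\alpha)=\lfloor m(\alpha)/s\rfloor$. We claim that if $a(\alpha)\ge1$, then the subtree of $\alpha$ contains at most $2a(\alpha)-1$ nodes of $Z_s$. Argue by induction, considering the children with $a\ge1$.

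- If there is none, the count is at most 1.
- If there is exactly one, then $\alpha\in Z_s$ only when that child has $a\le a(\alpha)-1$.
- If there are at least two, their bounds sum to at most $2a(\alpha)-2$.

The claim follows in each case, so $|Z_s|\le2/s$.

Next, the leaves of $Q$ in any component of the forest $Q-Z_s$ have total mass less than $s$. Let $\alpha$ be the top node of the component. We may assume $a(\alpha)\ge1$. A node outside $Z_s$ with $a\ge1$ has a child with the same value of $a$. Following such children from $\alpha$, we reach a node $\zeta\in Z_s$ with $a(\zeta)=a(\alpha)$. The leaves of the component lie in $Q_\alpha\setminus Q_\zeta$, which has mass less than $s$.

Since the sets $Z_s$ are nested, the nonempty leaf sets of all these components form a laminar family. Adding $V$ and the singletons gives $T$, and (1) holds. For (2), apply (1) with $\mu(Q_{xy})<s\le2\mu(Q_{xy})$. ∎

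### 5.2 The mass of the vertices that reach a set

Case 2 of the next proof is a form of Stone's cone argument [16].

**Lemma 5.2.** (Packing lemma) Let $\emptyset\neq S\subseteq V$, let $j\ge0$ be an integer, and let $\beta>0$. Let $U$ be the set of vertices $x$ for which some $y\ne x$ satisfies
$$\{x,y\}\cap S\ne\emptyset,\qquad \mathrm{diam}\,S\le2^j\|x-y\|,\qquad b(x,y)\le\beta .$$
Then $\mu(U)\le24^d\,2^{(d+1)j}\,\nu\beta$.

*Proof.* For each $x\in U$ fix such a $y$, and put $r_x=\|x-y\|$. The closed ball of radius $r_x$ around $x$ has mass at most $\beta$. Let $\Delta=\mathrm{diam}\,S$ and $\Delta'=\sqrt d\,\Delta$, so that $S$ has diameter at most $\Delta'$ in the norm of $X$. Fix $z\in S$. We divide $U$ into three parts.

*Case 1: $r_x\ge3\Delta'$ and $x\in S$.* The ball of any such $x$ contains $S$. So this part has mass at most $\beta$.

*Case 2: $r_x\ge3\Delta'$ and $x\notin S$.* Here $y\in S$. So $R_x=\|x-z\|>0$ satisfies $|R_x-r_x|\le\Delta'$, and hence $R_x\ge2\Delta'$. A maximal $\frac14$-separated subset of the unit sphere of $X$ has at most $9^d$ points. Thus the sphere splits into at most $9^d$ classes of diameter at most $\frac12$ in the norm of $X$.

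Classify $x$ by the direction $(x-z)/R_x$. In one class, take the $x$ with the largest $R_x$. Every $x'$ of the class satisfies
$$\|x-x'\|\le(R_x-R_{x'})+\tfrac12R_{x'}\le R_x-\Delta'\le r_x .$$
So each class has mass at most $\beta$, and this part has mass at most $9^d\beta$.

*Case 3: $r_x<3\Delta'$.* Now $r_x\in[2^{-j}\Delta,\,3\sqrt d\,\Delta)$. Cover this interval by at most $j+d+1\le2^{d+j}$ ranges $[r,2r)$ with $r\ge2^{-j}\Delta$. The vertices of one range satisfy $|x-z|\le2r+\Delta\le3\cdot2^jr$.

Among them choose a maximal set $N$ with pairwise $\|\cdot\|$-distances greater than $r$. The sets $x+\frac r2K$, for $x\in N$, are disjoint and lie in $z+\frac72\,2^jr\,\mathbb B$. Hence $|N|\le7^d2^{jd}\nu$. The balls of radius $r$ around the points of $N$ cover the vertices of the range, and each has mass at most $\beta$. So this part has mass at most $14^d2^{(d+1)j}\nu\beta$.

Finally, $\nu\ge1$ and $1+9^d+14^d\le24^d$. ∎

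### 5.3 The entropy of the rebalanced tree

For a tree $Q$, let $J=J(x,y)$ be the least integer $j\ge0$ with $\mathrm{diam}\,Q_{xy}\le2^j\|x-y\|$.

**Lemma 5.3.** (Transfer lemma) Let $T$ be obtained from $Q$ by Lemma 5.1. Let $\beta$ be a symmetric function on the edges with $b^-\le\beta\le1$, and put $I=\lfloor\log(1/\beta)\rfloor$. For every set $A$ of edges with $\Pr(A)=\varepsilon>0$,
$$\mathbb E\Big[\log\frac{\mu(T_{xy})}{\beta}\,\Big|\,A\Big]\le\log\nu+(d+1)\,\mathbb E[J\mid A]+H(I,J\mid A)+\log\frac1\varepsilon+O(d).$$
Here $H(I,J\mid A)$ is the Shannon entropy of $(I,J)$ given the event $A$.

*Proof.* Let $A_{ij}$ be the set of edges of $A$ with $I=i$ and $J=j$. Suppose that $p_{ij}=\Pr(A_{ij})>0$, and put
$$\kappa_{ij}=8\cdot24^d\,2^{(d+1)j}\,\nu\,2^{-i}.$$

Let an edge of $A_{ij}$ have its path in $Q$ pass through a node $\alpha$. Then $Q_\alpha$ contains an endpoint, and $Q_\alpha\subseteq Q_{xy}$. Also $b^-\le2^{-i}$. So one endpoint lies in the set $U$ of Lemma 5.2 for the data $Q_\alpha$, $j$ and $2^{-i}$. These edges therefore have total probability at most $2\mu(U)\le\kappa_{ij}/4$.

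Given $t>0$, take the power of two $s\in(t/2,t]$. If $\mu(T_{xy})\ge t$, then the path meets $Z_s$, and $|Z_s|\le4/t$. Hence
$$\Pr\big(\mu(T_{xy})\ge t\mid A_{ij}\big)\le\frac{\kappa_{ij}}{p_{ij}\,t}.$$
Integrating this tail bound gives
$$\mathbb E[\log\mu(T_{xy})\mid A_{ij}]\le\log(\kappa_{ij}/p_{ij})+\log e .$$
On $A_{ij}$ we have $2^{-i}<2\beta$. Averaging with the weights $p_{ij}/\varepsilon$ proves the lemma. ∎

We will use two standard estimates. A random nonnegative integer $N$ has at most the entropy of the geometric distribution with the same mean. Also, $y$ lies in both $B(x,y)$ and $B(y,x)$, so $\beta\ge\mu(y)$. Thus
$$H(N)\le\log(1+\mathbb EN)+\log e,\qquad \mathbb EI\le\mathcal H^1(G)\le\log|V|.\tag{2}$$

## 6 Lower Bounds of the Entropy Given by Vector Encodings

### 6.1 A general lower bound

**Fact 6.1.** (Charikar et al. [3]; see also [13]) There is an absolute constant $C$ with the following property. For every finite $V\subset\mathbb R^d$ and every $\Delta>0$, there is a random partition of $V$ into sets of Euclidean diameter at most $\Delta$ that separates each pair $x,y$ with probability at most $C\sqrt d\,|x-y|/\Delta$.

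**Theorem 6.1.** (Lower bound in every normed space) For every graph $G$ on $n$ vertices and every encoding $f$ in a $d$-dimensional normed space $X$,
$$\mathcal H^f(G)\ge\mathcal H(G)-\Lambda(X)-\log\log n-O(d).$$

*Proof.* We stack random partitions in the manner of Bartal [2]. For each integer $h$, take a partition $\mathcal P_h$ from Fact 6.1 with $\Delta=2^h$. When $2^h\ge\mathrm{diam}\,V$, take $\mathcal P_h=\{V\}$. The modules of $Q$ are the cells of the common refinements of $\{\mathcal P_{h'}:h'\ge h\}$, for all $h$.

Fix a pair $x,y$. If $\mathrm{diam}\,Q_{xy}>t$, then some $\mathcal P_h$ with $h\ge\lfloor\log t\rfloor$ separates the pair. This has probability at most $4C\sqrt d\,|x-y|/t$. So $J>j$ has probability at most $4C\sqrt d\,2^{-j}$. Summing over $j$ and averaging over the step, we can fix a tree $Q$ with
$$\mathbb EJ\le\tfrac12\log d+O(1).$$

Apply Lemma 5.3 with $A=E$. By (2), $H(J)=O(d)$. So for every $\beta$ allowed in that lemma,
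$$\mathcal D(G)\ge\mathbb E\log\frac1\beta-\Lambda(X)-H(I)-O(d).\tag{3}$$
Take $\beta=b^-$ and bound $H(I)$ by (2). We obtain
$$\mathcal D(G)\ge\mathbb E\log\frac1{b^-}-\Lambda(X)-\log\log n-O(d).\tag{4}$$
The expectation in (4) is at least $\mathcal D^f(G)$. ∎

The term $\log\log n$ arises only from the variety of ball masses. It disappears for the most common construction of a data space.

**Corollary 6.1.** (Nearest-neighbour data spaces) Let $V\subset X$ be finite, with all pairwise distances distinct, and let $1\le k<|V|$. Let $G$ be the unweighted graph joining each point to its $k$ nearest neighbours. Then $\mathcal H(G)\le\log k+\Lambda(X)+O(d)$.

*Proof.* Apply Case 2 of Lemma 5.2 with $S=\{z\}$ and the counting measure. It shows that at most $9^d(k+1)$ points choose $z$ as a neighbour. So all vertex masses lie between $\delta=k/\mathrm{vol}(G)$ and $2^{O(d)}\delta$.

For every edge, one of its two balls has at most $k+1$ points. Hence (3) applies with a constant $\beta\le2^{O(d)}k\delta$, for which $H(I)=0$. Since $\mathcal H^1(G)\le\log(1/\delta)$, the bound follows. ∎

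### 6.2 The sharp bound in fixed dimension

Inequality (4) compares trees with the lighter ball of each edge. Against the heavier ball they lose much less.

**Theorem 6.2.** (Lower bound in fixed dimension) For every graph $G$ on $n\ge4$ vertices and every encoding $f$ in a $d$-dimensional normed space,
$$\mathcal H^f(G)\ge\mathcal H(G)-\tfrac12\log\log n-O_d\big(\sqrt{\log\log n}\big).$$

*Proof.* Put $k=\lceil\sqrt{\log\log n}\,\rceil$. We prove that
$$\mathcal D(G)\ge\mathbb E\log\frac1{b^+}-O_d(k).\tag{5}$$
By the symmetry of the step, $\mathcal D^f(G)=\frac12\mathbb E\log(1/b^-)+\frac12\mathbb E\log(1/b^+)$. So the theorem is the average of (4) and (5).

*The tree.* Choose $\theta$ uniformly in $[0,k)$. Call the numbers $2^{\theta+kh}$, for $h\in\mathbb Z$, *sides*. Let $\ell_0$ be the least side that is at least $2^k\max_{u,v\in V}\|u-v\|$. Choose a uniform point of $[0,\ell_0)^d$. For each side $\ell\le\ell_0$, tile $\mathbb R^d$ by half-open cubes of side $\ell$ with a corner at this point.

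Each cube splits into $2^{kd}$ subcubes of the next side. Given $\theta$, the tiling of side $\ell$ separates $x$ and $y$ with probability at most
$$\sum_i|x_i-y_i|/\ell\le\sqrt d\,\|x-y\|/\ell.\tag{6}$$

Sort the subcubes of each cube by increasing mass. Take all cubes, and all unions of initial segments of these sorted lists. Their nonempty intersections with $V$, together with $V$, are the modules of $Q$.

*Good and bad edges.* Consider an edge of length $r=\|x-y\|$. Let $\ell$ be the largest side with $d\ell<r$. Call the edge *good* if $x$ and $y$ lie in one cube of side $2^k\ell$, and *bad* otherwise.

A cube of side $\ell$ has diameter at most $d\ell$ in the norm of $X$. So the subcubes containing $x$ and $y$ both have mass at most $b^+$. By the sorting,
$$\mu(Q_{xy})\le2^{kd}\,b^+\quad\text{for every good edge.}\tag{7}$$

We have $2^k\ell=2^Wr/d$, where $W$ is uniform in $[0,k)$. By (6), the edge is bad with probability at most the mean of $d^{3/2}2^{-W}$, which is $O_d(1/k)$.

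Next, for $j\ge0$, let $\ell'$ be the largest side with $\sqrt d\,\ell'\le2^jr$. If $J>j$, then $\ell'\le\ell_0$ and the tiling of side $\ell'$ separates $x$ and $y$. By (6), this has probability at most $d\,2^{k-j}$. So $J$ has mean $O_d(k)$.

By Markov's inequality, we can fix the tilings so that the set $A$ of bad edges has $\varepsilon=\Pr(A)=O_d(1/k)$ and, at the same time, $\mathbb EJ=O_d(k)$.

*The estimate.* Let $T$ be obtained from $Q$ by Lemma 5.1, and consider $\mathbb E\log(\mu(T_{xy})/b^+)$. By (7) and Lemma 5.1(2), the good edges contribute at most $kd+1$.

If $\varepsilon>0$, apply Lemma 5.3 with $\beta=b^+$. We have $\mathbb E[I\mid A]\le(\log n)/\varepsilon$ and $\mathbb E[J\mid A]\le\mathbb EJ/\varepsilon$. By (2), the bad edges contribute at most
$$(d+1)\mathbb EJ+\varepsilon\log(1+\log n)+\varepsilon\log(1+\mathbb EJ)+3\varepsilon\log\frac1\varepsilon+O_d(1)=O_d(k).$$
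This proves (5). ∎

## 7 Graphs That Vectors Decode Better Than Trees

We now need to bound $\mathcal D^T(G)$ for every tree $T$. For $s>0$, call the maximal modules of mass at most $s$ the *$s$-blocks*. They are disjoint. Let $p_T(s)$ be the probability that $x$ and $y$ lie in one $s$-block. By (1),
$$\mathcal D^T(G)=\int_0^\infty p_T(2^{-u})\,du.\tag{8}$$

### 7.1 The volume ratio is attained in every norm

The following lemma uses the standard link between return probabilities and the expansion of small sets; see for example [1].

**Lemma 7.1.** (Upper bound of decoding information) Let $G$ be a regular graph whose vertex set is a finite abelian group. Let $P$ be the matrix of a symmetric, translation-invariant random walk on the group, whose eigenvalues satisfy $\sum_\chi\lambda_\chi^{2d}\le2^d$. If the transition matrix of $G$ is at most $4P$ entrywise, then $\mathcal D(G)\le17d$.

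*Proof.* By Fourier inversion, all entries of $P^{2d}$ are at most $2^d/|V|$. For a nonempty set $S$, put $v=\mathbf 1_S/\sqrt{|S|}$. By the spectral theorem and Jensen's inequality,
$$\langle v,Pv\rangle^{2d}\le\langle v,P^{2d}v\rangle\le2^d\mu(S).$$
So $\Pr(y\in S\mid x\in S)\le4(2^d\mu(S))^{1/(2d)}$. Summing over the blocks gives $p_T(2^{-u})\le4\sqrt2\cdot2^{-u/(2d)}$. By (8), $\mathcal D^T(G)\le8\sqrt2\,d\log e<17d$. ∎

One graph serves for all norms of a given dimension.

**Theorem 7.1.** (Sharpness for every norm) For $d\ge3$ there is a connected regular simple graph $G$ on $d^d$ vertices with $\mathcal D(G)\le17d$ and the following property. In every $d$-dimensional normed space $X$, it has an encoding $f$ with
$$\mathcal D^f(G)\ge\Lambda(X)-d\log\log d-O(d).$$

*Proof.* Let $V=\{0,\dots,d-1\}^d$, regarded also as $\mathbb Z_d^d$, and let $h=\lceil\log d\rceil$. Join two words if they differ in exactly $h$ coordinates. Words that differ in one coordinate have a common neighbour, so $G$ is connected.

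*Trees.* Let $P$ choose $h$ distinct coordinates at random and resample them uniformly. All $h$ of them change with probability $(1-1/d)^h\ge\frac14$, and in that case $P$ makes a uniform step of $G$. So the transition matrix of $G$ is at most $4P$.

The eigenvalue of a character with support of size $j$ is the probability that the chosen coordinates miss the support. This is at most $e^{-hj/d}$. Therefore
$$\sum_\chi\lambda_\chi^{2d}\le\sum_j\binom dj d^je^{-2hj}=(1+de^{-2h})^d\le2^d,$$
and Lemma 7.1 applies.

*Vectors.* We choose $u_1,\dots,u_d\in K$ as Dvoretzky and Rogers [6] do. In Fact 4.1 we have $\sum_ic_i=d$, and $\sum_ic_i|\Pi v_i|^2=\operatorname{rank}\Pi$ for every orthogonal projection $\Pi$. So, given $u_1,\dots,u_t$, some $v_i$ has Euclidean distance at least $\sqrt{(d-t)/d}$ from their span. Take it as $u_{t+1}$. Then
$$|\det(u_1,\dots,u_d)|\ge\sqrt{d!/d^d}\ge e^{-d/2}.$$

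Put $f(x)=\sum_ix_iu_i$. Every edge has length at most $hd$. The half-open parallelepiped spanned by the $u_i$ lies in $dK$. Its translates by the points $f(z)$, for $z\in B(x,y)$, are disjoint and lie in $f(x)+(h+1)dK$. Hence
$$b(x,y)=\frac{|B(x,y)|}{d^d}\le(h+1)^de^{d/2}\,\mathrm{Leb}(K).$$
Finally, $\mathrm{Leb}(K)=\mathrm{Leb}(\mathbb B)/\nu\le(2\pi e)^{d/2}2^{-\Lambda(X)}$. ∎

### 7.2 Euclidean space

For $\ell_p^d$ with $p\ge2$, a smaller graph matches $\Lambda(X)$ up to $O(d)$.

**Theorem 7.2.** (Sharpness up to $O(d)$) For $d\ge9$ there is a connected regular simple graph $G$ on at most $d^{d/2}$ vertices, and a map $f:V\to\mathbb Z^d$, such that
$$\mathcal H(G)\ge\tfrac12d\log d-O(d),\qquad \mathcal H^f(G)\le4d\ \text{ in }\ell_p^d\text{ for all }1\le p\le\infty .$$

*Proof.* Let $q$ be the largest odd integer with $q\le\sqrt d$. Then $q\ge\max\{3,\sqrt d/3\}$. Let $V=\mathbb Z_q^d$, and join $x$ to $y$ if $x-y\in\{1,-1\}^d$. The graph is connected because $q$ is odd.

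*Trees.* The eigenvalues of the random walk are the products $\prod_i\cos(2\pi a_i/q)$. Doubling permutes the residues, and $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Hence
$$\sum_{a\in\mathbb Z_q}\cos^{2d}\frac{2\pi a}q=\sum_{|a|<q/2}\cos^{2d}\frac{\pi a}q\le\sum_{a\in\mathbb Z}e^{-\pi^2a^2}<2 .$$
By Lemma 7.1, $\mathcal H(G)\ge d\log q-17d$.

*Vectors.* List the residues as $0,1,-1,2,-2,\dots$, and let $f$ replace each coordinate by its position in the list. Adjacent residues have positions at most 2 apart. So edges have $\ell_p$-length at most $2d^{1/p}$.

By Hölder's inequality, each $z\in B(x,y)$ has $\|f(z)-f(x)\|_1\le2d$. There are at most $2^d\binom{3d}d\le2^{4d}$ such integer vectors. ∎

### 7.3 Two dimensions gain half of $\log\log n$

In the next example, the encoding gains $\log L-O(1)$ bits on steps down a hierarchy of depth $L$, and loses $O(1)$ bits on steps up. A tree cannot do this, because $T_{xy}=T_{yx}$.

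**Theorem 7.3.** (Sharpness in fixed dimension) For every integer $L\ge4$ there is a connected simple graph $G$ on at most $2L^{2L}$ vertices with the following property. In every normed space $X$ of dimension at least 2, it has an encoding $f$ with
$$\mathcal D^f(G)-\mathcal D(G)\ge\tfrac12\log L-O(1).$$
Consequently, $\Gamma(X,n)\ge\frac12\log\log n-\frac12\log\log\log n-O(1)$ for large $n$.

*Proof.* Put $m=L^2$, and take the complete $m$-ary tree of depth $L$. Replace each node of depth $i$ by a *cloud* of $L^{L-i}$ vertices. Join the clouds of each parent and child completely.

For each $0\le i<L$ there are $L^{2L+1}$ edges between depths $i$ and $i+1$. We call them *layer $i$*. So the layer of a random step is uniform. A cloud of depth $i$ has mass $m^{-i}/L$ if $0<i<L$, and half of this if $i\in\{0,L\}$.

*Vectors.* Choose distinct unit vectors $e_1,\dots,e_m$ of $X$ at pairwise distance at most $\frac12$. Place the node with address $(c_1,\dots,c_i)$ at $\sum_{t\le i}\eta^te_{c_t}$, where $\eta>0$ is small. Let $v$ be a node of depth $i<L$. Its children are at distance exactly $\eta^{i+1}$ from it. All other nodes are farther away, for two reasons.

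- Consider a proper descendant of the child in direction $e_c$. Take a functional of norm 1 that equals 1 at $e_c$. It is at least $\frac12$ on every $e_{c'}$. So the descendant is at distance greater than $\eta^{i+1}$ from $v$.
- A node outside the subtree of $v$ differs from $v$ by $\eta^t(w+O(\eta))$, where $t\le i$ and $w$ is some $e_c$ or some nonzero $e_c-e_{c'}$. For small $\eta$, its distance from $v$ exceeds $2\eta^{i+1}$.

These inequalities are strict. So we may spread each cloud over distinct points very close to its node. For a downward step from the cloud of $v$, the set $B(x,y)$ lies in the clouds of $v$ and its children, and $b(x,y)\le2m^{-i}/L$. For the reverse step, the ball lies in the subtree of $v$, which has mass at most $m^{-i}$. Therefore
$$\mathcal D^f(G)\ge\frac{L-1}2\log m+\frac12\log\frac L2.\tag{9}$$

*Trees.* Fix $T$ and $s$. Choose a uniform root-to-leaf path $v_0,\dots,v_L$, and independent uniform vertices $z_i$ in the clouds of the $v_i$. Then $z_iz_{i+1}$ is a uniform edge of layer $i$. Let $F_i$ be the event that its ends lie in one $s$-block, so that $L\,p_T(s)=\sum_{i<L}\Pr(F_i)$.

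Given the path and $z_{i+1}$, the vertex $z_i$ is uniform in a cloud of mass at least $m^{-i}/(2L)$. So $\Pr(F_i)\le2Lsm^i$. Since $m\ge4L$,
$$\sum_{i<j}\Pr(F_i)\le sm^j\qquad(0\le j\le L).\tag{10}$$

Now let $j<L$, and condition on $v_j$ and $z_j$. If $F_j,\dots,F_{L-1}$ all occur, then $z_{j+1},\dots,z_L$ all lie in the block of $z_j$. These $L-j$ vertices are uniform in disjoint sets, each of mass at least $m^{-j}/(2L)$. So the expected number of them in that block is at most $2Lsm^j$. By Markov's inequality and (10),
$$L\,p_T(s)\le sm^j+(L-j-1)+\min\Big\{1,\frac{2Lsm^j}{L-j}\Big\}.$$

Use this bound for $m^{-j-1}<s\le m^{-j}$, and use (10) with $j=L$ for $s\le m^{-L}$. Then (8) gives
$$\mathcal D^T(G)\le\frac1L\sum_{j=0}^{L-1}\Big[(L-j-1)\log m+\log\frac{2L}{L-j}+2\log e\Big]+\frac{\log e}L=\frac{L-1}2\log m+O(1),$$
because $L^L/L!\le e^L$. Comparing with (9) proves the first assertion. For the second, the largest $L$ with $2L^{2L}\le n$ is $\Theta(\log n/\log\log n)$. ∎

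**Corollary 7.1.** (The order of the gain) For every normed space $X$ of dimension $d\ge2$ and every $n$ above an absolute constant,
$$\Gamma(X,n)=\Theta\big(\min\{\log n,\ d\log d+\log\log n\}\big).$$

*Proof.* The upper bound follows from Theorem 6.1 and $\Gamma\le\log n$. Theorem 7.3 gives $\Gamma\ge\frac14\log\log n$.

Let $d'\le d$ be the largest integer with $d'^{\,d'}\le n$. Then $d'\log d'=\Omega(\min\{\log n,d\log d\})$. If $d'$ exceeds a suitable constant, Theorem 7.1 in a $d'$-dimensional subspace gives $\Gamma\ge\frac14d'\log d'$. Otherwise $\min\{\log n,d\log d\}=O(1)$, and the bound from Theorem 7.3 suffices. ∎

### 7.4 Hyperbolic space

Case 2 of Lemma 5.2 has no analogue in hyperbolic space, and the gain there is exponentially larger. The construction uses the neighbourliness of the trigonometric moment curve [7].

**Theorem 7.4.** (Gain of hyperbolic space) $\Gamma(\mathbb H^6,n)\ge\frac1{18}\log n-O(1)$.

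*Proof.* We may assume $m=\lfloor n^{1/3}\rfloor\ge4$. Let $G$ be the incidence graph between the elements $1,\dots,m$ and all triples of them. It is connected and has at most $n$ vertices. An element has mass $1/(2m)$, and a triple has at most this mass.

*Trees.* If $s<1/(2m)$, then $p_T(s)=0$. In general, an $s$-block contains at most $2ms$ elements. So a random triple has two elements in one block with probability at most $3\cdot2ms/(m-1)\le9s$. Any other triple has at most one of its three edges inside a block. Thus $p_T(s)\le\frac13+9s$, and (8) gives $\mathcal D(G)\le\frac13\log m+O(1)$.

*Vectors.* Represent $\mathbb H^6$ as $\mathbb R^6$ with
$$\cosh\mathrm{dist}(v,w)=\sqrt{1+|v|^2}\sqrt{1+|w|^2}-\langle v,w\rangle .$$
Put $v(t)=(\cos t,\sin t,\cos2t,\sin2t,\cos3t,\sin3t)$ and $t_i=2\pi i/m$. For a triple $S$, the product $\prod_{i\in S}(1-\cos(t-t_i))$ is a nonnegative trigonometric polynomial of degree 3. So there is a unit vector $w_S$ such that $\langle v(t),w_S\rangle$ is maximal exactly at the $t_i$ with $i\in S$. In particular, the $w_S$ are distinct.

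Place $i$ at $v(t_i)$ and $S$ at $Rw_S$. Then
$$\cosh\mathrm{dist}(S,i)=2\sqrt{1+R^2}-R\langle v(t_i),w_S\rangle,\qquad\cosh\mathrm{dist}(S,S')=1+R^2(1-\langle w_S,w_{S'}\rangle).$$
For large $R$ and $i\in S$, the set $B(S,i)$ therefore consists of $S$ and its three elements. It has mass at most $2/m$. Half of all steps start at a triple, so $\mathcal D^f(G)\ge\frac12\log(m/2)$. The gain is at least $\frac16\log m-O(1)$. ∎

## 8 Theoretical Limitations of the Comparison

1. The paper [10] does not define the entropy given by a general lossless encoding. Definition 4.2 is our extension of its formula, and our results concern that extension. The cost of storing the tree or the vectors is not charged.

2. We show that the terms $\Lambda(X)$ and $\frac12\log\log n$ are attained separately. When they have the same order, we determine $\Gamma(X,n)$ only up to a constant factor.

3. The trees of Section 6 have unrestricted height. We make no claim about trees of fixed height.

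4. We do not claim that the dimension 6 or the constant $\frac1{18}$ in Theorem 7.4 is optimal.

## 9 Conclusions and Discussion

The results give a precise sense in which trees are a sufficient encoding. In a normed space of dimension $o(\log n/\log\log n)$, every encoding decodes at most $\mathcal D(G)+o(\log n)$ bits. So every lower bound on structural entropy, including the conductance bound of [10], extends to these encodings with a loss of $o(\log n)$.

They also show where this ends. By Theorem 6.1, a gain of $(1-o(1))\log n$ bits requires dimension at least $(2-o(1))\log n/\log\log n$ in Euclidean space, and at least $(1-o(1))\log n/\log\log n$ in any norm. Theorem 7.2 attains the first threshold, and Theorem 7.1 attains the second in $\ell_1^d$. On those graphs trees decode a vanishing fraction of $\mathcal H^1(G)$, and vectors decode all but a vanishing fraction.

Two questions remain. Can one graph attain the sum $\Lambda(X)+\frac12\log\log n$ when the two terms are comparable? What is the least dimension in which hyperbolic space gains $\Omega(\log n)$ bits?
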